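# Semantic Security with Unreliable Entanglement Assistance over Bosonic Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semantically secure communication over a bosonic Gaussian wiretap channel with finitely many modes and a mean photon constraint, where an entanglement resource of unlimited size may be intercepted or lost. When the main channel is entanglement breaking and the eavesdropper is degraded, we determine the entire capacity region of guaranteed and excess rates in both models. For thermal-loss channels in this class, the regions have a closed form. For an arbitrary Gaussian wiretap channel, we determine the largest total rate under interception as a variational log-determinant formula. This rate is zero exactly when the eavesdropper can simulate the receiver by a Gaussian channel. All the converse proofs rest on one identity, which expresses a difference of conditional output entropies through a quantum estimation error.

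## I. Introduction

Semantic security requires the eavesdropper's state to be nearly the same for all messages, so it needs no assumption on their distribution [1]. Entanglement assistance can raise communication rates considerably. For weak bosonic signals in thermal noise, the gain is an unbounded factor, even on an entanglement-breaking channel [2]. These are also the conditions in which distributing entanglement is likely to fail.

Pereg, Deppe and Boche [3] proposed codes that deliver a guaranteed message in any case, and an excess message if the resource arrives. Pereg [4] found a single-letter region for finite-dimensional entanglement-breaking channels, without secrecy. Lederman and Pereg [5], [6] added an eavesdropper and distinguished two causes of failure:

1. *Interception:* Eve obtains Bob's share of the resource.
2. *Loss:* neither of them obtains it.

They gave inner bounds for both models and a regularized formula for degraded channels under interception, and they asked for single-letter capacity formulas. The largest total rate under interception is the assisted private capacity of Qi, Sharma and Wilde [7], who determined it for degraded channels.

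Classically, Gaussian inputs achieve the secrecy capacity of every multi-antenna Gaussian wiretap channel [8]. The bosonic situation is less clear. Non-Gaussian inputs can improve the coherent information of a thermal attenuator [9]. The entropy photon-number inequality [10] controls output entropies, whereas our converse proofs must control differences of entropies conditioned on an arbitrary quantum system.

Here we prove two kinds of results for Gaussian wiretap channels under a mean photon constraint.

- If Bob's channel is entanglement breaking and Eve's is degraded from it, we determine both capacity regions (Theorems 1 and 2). Randomly displaced Gaussian entangled states are optimal. This covers a thermal-loss link whose added noise is at least its transmissivity, with an eavesdropper who collects less light in the same background. It also covers such a link without secrecy.
- With neither assumption, we determine the largest total rate under interception (Theorem 3), and we characterize the channels for which it vanishes. This is a bosonic counterpart of [8].

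The main tool is Lemma 1. We mix an arbitrary input with a Gaussian one, and rotate it continuously from Eve's channel into Bob's. The change in entropy is exactly the gradient of the Gaussian rate formula, applied to the estimation error of a weakly coupled probe. A first-order condition among Gaussian states then gives optimality among all states.

Rotation arguments for Gaussian optimality are classical [11], as is the link between information and estimation error [12]. Quantum de Bruijn identities appear in [13]. We also use quantum least-squares estimation [14] and the integral representation of monotone metrics [15].

## II. Coding Definitions

Logarithms are natural. The input $A$ has $k$ modes. Its quadratures form a row vector $a$ with $[a_l,a_m]=i\Omega_{lm}$, where $\Omega$ denotes the standard symplectic form of the appropriate size. A state with symmetrized second moments $V$ has mean photon number $(\operatorname{Tr}V-k)/2$. A *covariance matrix* is a real symmetric $V$ with $V+\frac i2\Omega\succeq0$.

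A wiretap channel $\mathcal N_{A\to BE}$ is *Gaussian* if its two marginals have output quadratures

$$y_j=aK_j+n_j,\qquad j\in\{B,E\}.$$

Here $K_j$ is real, and $n_j$ is linear in the quadratures of an independent centered Gaussian ancilla and has symmetrized second moments $Y_j$. Output $j$ has $k_j<\infty$ modes. The case $k_E=0$ describes communication without secrecy.

The main channel $A\to B$ is *entanglement breaking* if it is a measurement, possibly with continuous outcomes, followed by a state preparation. The wiretap channel is *degraded* if Eve's channel is Bob's followed by a Gaussian channel.

**Definition 1.** Fix $N_S>0$. A code of length $n$ and rates $(R,R')$ consists of:

- message sets of sizes $\lceil e^{nR}\rceil$ and $\lceil e^{nR'}\rceil$;
- a pure state $\Psi_{G_AG_B}$ of unrestricted size;
- encoding channels $\mathcal F^{m,m'}_{G_A\to A^n}$, each producing an input with mean photon number at most $nN_S$;
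- a measurement on $B^nG_B$ that estimates $(m,m')$, and a measurement on $B^n$ that estimates $m$.

The error of the code is the largest error probability over both measurements and all message pairs.

## III. Semantic Security

We use the two criteria of [6]. Let $\rho^{m,m'}$ be the output state for the messages $(m,m')$.

### A. Security Under Interception

A code has security level $\delta$ if, for some fixed state $\vartheta$,

$$\tfrac12\big\|\rho^{m,m'}_{E^nG_B}-\vartheta_{E^nG_B}\big\|_1\le\delta\quad\text{for all }m,m'. \tag{1}$$

A rate pair is achievable if the error and the security level can both tend to zero as $n\to\infty$. The capacity region $\mathcal C_{\rm SI}$ is the closure of the set of achievable pairs.

### B. Passive Eavesdropper

The region $\mathcal C_{\rm PE}$ is defined in the same way, with $G_B$ removed from (1).

**Remark 1.** Both regions are convex. Indeed, if two codes with independent resources are concatenated, their errors and security levels at most add. The disconnected boundary observed in [6] is therefore a property of the inner bound evaluated there. Note also that guaranteed information can always be relabeled as excess information.

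## IV. Main Results

Let $\mathcal I=(-\frac12,\frac12)$. Integrals in $t$ are taken over $\mathcal I$, and inequalities between functions of $t$ are pointwise. Put

$$Z_j(t)=Y_j+it(\Omega-K_j^T\Omega K_j)\succeq0 .$$

For a matrix function $U(t)\succeq0$, define

$$\Sigma_j(U)=K_j^TUK_j+Z_j,\qquad F_j(U)=k_j+\tfrac12\int\log\det\Sigma_j(U)\,dt,\qquad F=F_B-F_E .$$

For a covariance matrix $V$, define

$$V^\flat(t)=V+it\Omega,\qquad V^\sharp(t)=(\tfrac14-t^2)\,\Omega(V-it\Omega)^{-1}\Omega^T .$$

We will see that a Gaussian input with covariance $V$ and purifying system $G$ has $H(B)=F_B(V^\flat)$ and $H(B|G)=F_B(V^\sharp)$.

Let $\mathcal V$ be the set of pairs $(V_0,V)$ of covariance matrices with $V\preceq V_0$ and $\operatorname{Tr}V_0\le2N_S+k$. Rates are nonnegative throughout.

### A. Security Under Interception

**Theorem 1.** For a degraded Gaussian wiretap channel whose main channel is entanglement breaking,

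$$\mathcal C_{\rm SI}=\overline{\rm conv}\bigcup_{(V_0,V)\in\mathcal V}\left\{(R,R'):\ \begin{aligned}R&\le F(V_0^\flat)-F(V^\flat)\\ R+R'&\le F(V_0^\flat)-F(V^\sharp)\end{aligned}\right\}.$$

To interpret the formula, purify a Gaussian state of covariance $V$ by a system $G$. Then displace the input by a Gaussian vector $X$ of covariance $V_0-V$. The two bounds are $I(X;B)-I(X;E)$ and $I(XG;B)-I(XG;E)$. The guaranteed rate pays only $I(X;E)$, where the inner bound of [6] pays $I(X;EG)$.

### B. Passive Eavesdropper

**Theorem 2.** Under the assumptions of Theorem 1,

$$\mathcal C_{\rm PE}=\overline{\rm conv}\bigcup_{(V_0,V)\in\mathcal V}\left\{(R,R'):\ \begin{aligned}R&\le F(V_0^\flat)-F(V^\flat)\\ R+R'&\le F_B(V_0^\flat)-F_B(V^\sharp)\end{aligned}\right\}.$$

The second bound is $I(XG;B)$. For a given ensemble, it exceeds the total rate in [6] by $I(X;E)$.

### C. Example: Thermal-Loss Channel

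Let both marginals be single-mode thermal-loss channels, which map mean photon number $N$ to $\eta_jN+N_j$. Assume that

$$0\le\eta_E<\eta_B\le1,\qquad N_B\ge\eta_B,\qquad N_E\ge N_B\,\eta_E/\eta_B. \tag{2}$$

The second condition makes the main channel entanglement breaking, and the other two make Eve degraded [16].

Let $g(x)=(x+1)\log(x+1)-x\log x$. For $0\le\beta\le N_S$, put $\beta_j=\eta_j\beta+N_j$ and $\Delta_j=\sqrt{(\beta+\beta_j+1)^2-4\eta_j\beta(\beta+1)}$. Define

$$\chi_j=g(\eta_jN_S+N_j)-g(\beta_j),$$

$$I_j=g(\beta)+g(\beta_j)-g\Big(\frac{\Delta_j+\beta_j-\beta-1}2\Big)-g\Big(\frac{\Delta_j-\beta_j+\beta-1}2\Big).$$

**Corollary 1.** Under (2),

$$\mathcal C_{\rm SI}=\bigcup_{0\le\beta\le N_S}\{R\le\chi_B-\chi_E,\ \ R+R'\le\chi_B+I_B-\chi_E-I_E\},$$

$$\mathcal C_{\rm PE}=\bigcup_{0\le\beta\le N_S}\{R\le\chi_B-\chi_E,\ \ R+R'\le\chi_B+I_B\}.$$

Alice spends $\beta$ photons on two-mode squeezing and the rest on displacement. Setting $\eta_E=0$ gives the capacity region of this channel in the model of [3].

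### D. General Gaussian Channels

Let $C_{\rm SI}=\max\{R+R':(R,R')\in\mathcal C_{\rm SI}\}$. This is also the largest excess rate.

Let $\mathcal M$ be the convex cone of $2k\times2k$ matrix functions that satisfy $M(-t)=\overline{M(t)}$ and have the form

$$M(t)=\sum_{l\ge1}\frac{A_l}{1+2\lambda_lt},\qquad A_l\succeq0,\quad\sum_l\operatorname{Tr}A_l<\infty,\quad\lambda_l\in[-1,1].$$

Let $\mathcal P$ be the convex set of pairs $(U_1,U_2)=(V^\flat-M_1,\,V^\flat-M_2)$ such that

$$M_1,M_2\in\mathcal M,\qquad \operatorname{Tr}V\le2N_S+k,\qquad U_1\succeq U_2\succeq0 .$$

**Theorem 3.** For every Gaussian wiretap channel,

$$C_{\rm SI}=\sup_{(U_1,U_2)\in\mathcal P}\big[F(U_1)-F(U_2)\big]=\sup_{\gamma_{AGX}}\big[I(X;B|G)-I(X;E|G)\big].$$

The last supremum is over Gaussian states on finitely many modes, with mean photon number at most $N_S$ in $A$.

**Corollary 2.** For every Gaussian wiretap channel and every $N_S>0$, we have $C_{\rm SI}=0$ if and only if Bob's channel is Eve's followed by a Gaussian channel.

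## V. A Rotation Identity

For an input state $\rho_{AS}$, write

$$\phi(A|S)=H(B|S)-H(E|S).$$

Here $H(B|S)=H(B)-I(B;S)$, which is finite at finite energy. We use the following result of Winter [17].

**(C)** On states whose mean photon number in $B$ obeys a fixed bound, $H(B|S)$ is uniformly continuous in trace norm, with a modulus independent of $S$.

### A. Estimation with Quantum Side Information

Given a state and $t\in\mathcal I$, define

$$\langle P,Q\rangle_t=(\tfrac12+t)\,\mathbb E[P^\dagger Q]+(\tfrac12-t)\,\mathbb E[QP^\dagger].$$

For row vectors of operators, this denotes the matrix of pairwise products. Thus $\langle PL,QL'\rangle_t=L^\dagger\langle P,Q\rangle_tL'$ for scalar matrices $L,L'$. If $a$ has second moments $V$, then $\langle a,a\rangle_t=V^\flat(t)$.

Let a system $S$ have the state $\sum_ip_i|i\rangle\langle i|$, and let $\Pi_t$ be the orthogonal projection onto the closure of its bounded operators. For $W$ linear in quadratures, define the trace-class operator $T_t(W)$ on $S$ by requiring $\langle Q,W\rangle_t=\operatorname{Tr}Q^\dagger T_t(W)$ for all bounded $Q$ on $S$. Computing in the eigenbasis gives

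$$\langle W,\Pi_tW'\rangle_t=\big(T_t(W),T_t(W')\big)_t,\qquad (T,T')_t:=\sum_{i,j}\frac{\overline{T_{ij}}\,T'_{ij}}{(\frac12-t)p_i+(\frac12+t)p_j}. \tag{3}$$

Terms with $p_i=p_j=0$ are omitted. The *error matrix* of $A$ given $S$ is

$$U_{A|S}(t)=\langle a-\Pi_ta,\ a-\Pi_ta\rangle_t .$$

Equivalently, $x^\dagger U_{A|S}x=\inf_Q\|ax-Q\|_t^2$, with $Q$ ranging over bounded operators on $S$. Hence the error matrix decreases when $S$ is enlarged, and it is concave in the state. We need three further properties.

**(E1)** *If $A$ has second moments $V$, then $V^\flat-U_{A|S}\in\mathcal M$.*

Since $a$ commutes with the operators on $S$, the entries of $T_t(a)$ are Hermitian and independent of $t$. The claim follows from (3), with $\lambda=(p_j-p_i)/(p_j+p_i)$.

**(E2)** *For a centered Gaussian state, $U_{A|S}$ is the Schur complement of the $S$ block in the Gram matrix of the quadratures, and $H(j|S)=F_j(U_{A|S})$ for $j\in\{B,E\}$.*

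A centered Gaussian state $\gamma$ with quadratures $r$ satisfies

$$(\tfrac12+t)\,r_m\gamma+(\tfrac12-t)\,\gamma r_m=\sum_l\langle r_l,r_m\rangle_t\,\partial_l\gamma, \tag{4}$$

where $\partial_l$ is the derivative under displacement of $r_l$. The anticommutator part of (4) follows by differentiating the Wigner function. The commutator part is the identity $[r_m,\gamma]=\sum_li\Omega_{lm}\partial_l\gamma$.

By (4), a linear residual orthogonal to the quadratures of $S$ is orthogonal to all operators on $S$. So the best estimator is linear. By Williamson's theorem, a Gaussian state on $\ell$ modes with covariance $W$ has entropy $\ell+\frac12\int\log\det(W+it\Omega)\,dt$. Taking Schur complements proves the entropy formula.

**(E3)** *If $A$ has covariance $V$, then $U_{A|S}\succeq V^\sharp$, with equality for a Gaussian purification. For a product state, $U_{A|S}=V^\flat$.*

Let $P=ax-Q$ and $P'=(a-\mathbb Ea)y$. Cauchy–Schwarz gives

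$$|x^\dagger\Omega y|^2=\big|\mathbb E[P^\dagger,P']\big|^2\le\frac{\|P\|_t^2\,\|P'\|_{-t}^2}{\frac14-t^2}.$$

Optimizing over $y$ proves the bound. Equality is a direct computation for a two-mode squeezed state, and Williamson's theorem extends it. In a product state, the best estimator is the mean.

The map $V\mapsto V^\sharp$ is convex, because matrix inversion is operator convex.

### B. The Identity

Call the noise *nondegenerate* if $Z_B(\pm\frac12)$ and $Z_E(\pm\frac12)$ are positive definite. Then $F$ has bounded first and second derivatives on uniformly bounded sets of functions $U\succeq0$. Its derivative is

$$DF(U)[W]=\tfrac12\int\operatorname{Tr}\big[(\Gamma_B-\Gamma_E)W\big]dt,\qquad \Gamma_j=K_j\Sigma_j(U)^{-1}K_j^T .$$

Call $\rho_{AS}$ *regular* if $S$ has finite dimension $d$ and $\rho=(1-\epsilon)\rho_0+\epsilon\,\tau\otimes\mathbb 1/d$. Here $\epsilon>0$, the state $\rho_0$ has a photon cutoff, and $\tau$ is a faithful thermal state. Every state obeying the photon constraint is a limit of regular states obeying it, and classical registers can be kept classical in this approximation.

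Let $\gamma_{AJ}$ be a centered Gaussian state. Consider $\rho\otimes\gamma\otimes\gamma$, with input quadratures $a,g,g'$ and side systems $S,J,J'$. For $0<c<1$, make the orthogonal change of variables

$$b=\sqrt{1-c}\,a+\sqrt c\,g',\qquad a_P=\sqrt c\,a-\sqrt{1-c}\,g',$$

$$a_B=b\sin\theta+g\cos\theta,\qquad a_E=b\cos\theta-g\sin\theta .$$

Send $a_B$ through Bob's channel and $a_E$ through Eve's, using independent ancillas. Let $O$ consist of these two outputs and $SJJ'$. Let $U_\theta$ be the error matrix of the *probe* $a_P$ given $O$.

**Lemma 1.** Suppose that the noise is nondegenerate, $\rho$ is regular, and $\gamma_J$ is faithful. Let $U$ be the error matrix of $A$ given $J$ in $\gamma$. Then

$$\phi(b|SJ')=F(U)+\frac{1-c}c\int_0^{\pi/2}DF(U)[U_\theta-U]\,\sin2\theta\,d\theta. \tag{5}$$

Moreover, $\phi(b|SJ')\to\phi(A|S)_\rho$ as $c\to0$, uniformly over states $\gamma$ with a fixed bound on the input energy.

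*Proof.* The mixing of $a$ with $g'$ has a bilinear generator. In a product state, the second moment of this generator is bounded in terms of the two energies. So the mixing changes the state by $O(\sqrt c)$ in trace norm, and (C) gives the last claim.

Let $\omega_\theta$ be the state of $O$, and let $h(\theta)$ be its entropy. At the two endpoints the state factorizes. Since $\gamma$ is invariant under a sign change of all quadratures,

$$h(\pi/2)-h(0)=\phi(b|SJ')-F(U).$$

It remains to compute $h'$.

*1) Regularity.* Let $\hat N$ be the total photon number. The input has finite moments of all orders, the rotation preserves photon number, and Gaussian channels increase its mean at most affinely. Hence $\omega_\theta$ is continuously differentiable in the norm $\|(1+\hat N)^{1/2}(\cdot)(1+\hat N)^{1/2}\|_1$.

Also $\omega_\theta\succeq\epsilon\,\sigma_\theta\otimes\mathbb 1/d$ for a continuous family of Gaussian states $\sigma_\theta$. These states are faithful, because the noise is nondegenerate and $\gamma_J$ is faithful. Operator monotonicity gives $0\preceq-\log\omega_\theta\preceq C(1+\hat N)$, uniformly in $\theta$.

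Now $h(\theta')\le-\operatorname{Tr}\omega_{\theta'}\log\omega_\theta$, with equality at $\theta'=\theta$. It follows that $h$ is Lipschitz and that $h'=-\operatorname{Tr}\omega'_\theta\log\omega_\theta$ almost everywhere.

*2) Displacement derivatives.* Fix $\theta$ and $t$, and let $\Pi_t$ and $T_t$ refer to $O$. Subtract from $g$ and $g'$ their projections onto the quadratures of $J$ and $J'$. Let $q_B,q_E,q_P$ be the vectors obtained from $a_B,a_E,a_P$ by this substitution. Each difference $a_j-q_j$ is linear in the quadratures of $JJ'$. Put

$$\alpha_B=\sqrt{\tfrac{1-c}c}\,\sin\theta,\qquad\alpha_E=\sqrt{\tfrac{1-c}c}\,\cos\theta,\qquad w_j=q_j-\alpha_jq_P .$$

The vector $w_j$ is centered, does not contain $a$, and is orthogonal to the quadratures of $JJ'$. Its products with the $q$'s can therefore be computed as if $a$ also had Gram matrix $U$. For $j,l\in\{B,E\}$, this gives

$$\langle q_l,w_j\rangle_t=\delta_{lj}U,\qquad\langle q_P,w_j\rangle_t=-\alpha_jU. \tag{6}$$

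Let $d_j$ be the row vector of derivatives of $\omega_\theta$ under displacements of $y_j$. Then $D_j=d_jK_j^T$ is the row vector of derivatives under displacements of $a_j$. Apply (4) to the Gaussian factors of the state, including the ancillas. By (6),

$$T_t(w_j)=D_jU,\qquad T_t(n_j)=d_jZ_j .$$

Consequently, the vector

$$\ell_j=(w_jK_j+n_j)\,\Sigma_j(U)^{-1}K_j^T$$

satisfies $T_t(\ell_j)=D_j$. In particular, $(D_j,D_j)_t\preceq\langle\ell_j,\ell_j\rangle_t$ is bounded uniformly in $t$.

By (6), $\langle\ell_j,q_P\rangle_t=-\alpha_j\Gamma_jU$. Furthermore, $\ell_j+\alpha_jq_P\Gamma_j$ is linear in the quadratures of $O$, and $q_P-\Pi_tq_P=a_P-\Pi_ta_P$. Hence $\langle\ell_j,q_P-\Pi_tq_P\rangle_t=-\alpha_j\Gamma_jU_\theta$. Subtracting and using (3),

$$\big(D_j,T_t(q_P)\big)_t=\alpha_j\Gamma_j(U_\theta-U). \tag{7}$$

The commutation relations give $T_t(a_j)=T_0(a_j)+itD_j\Omega$. Thus $(T_0(a_j),T_0(a_j))_t$ is also uniformly bounded, and

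$$T_0(a_j)=T_t(a_j-q_j)+D_j(U-it\Omega)+\alpha_jT_t(q_P). \tag{8}$$

*3) The entropy derivative.* We have $da_B/d\theta=a_E$ and $da_E/d\theta=-a_B$. Differentiating the characteristic function gives

$$\omega'_\theta=\sum_m\big[\partial_{B,m}T_0(a_{E,m})-\partial_{E,m}T_0(a_{B,m})\big].$$

Here $\partial_{j,m}$ is the displacement derivation with $\partial_{j,m}\omega_\theta=D_{j,m}$. Each term has the form $\partial T=-i[Q,T]$, where $Q$ is linear in output quadratures and $T$ is Hermitian. In the eigenbasis of $\omega=\omega_\theta$,

$$-\operatorname{Tr}(\partial T)\log\omega=\sum_{i,j}\overline{T_{ij}}\,(\partial\omega)_{ij}\,\frac{\log p_i-\log p_j}{p_i-p_j}=\int(T,\partial\omega)_t\,dt .$$

To justify the rearrangement, first replace $\log p$ by $\log\max(p,\epsilon')$. The sums then converge absolutely by Cauchy–Schwarz, since $\sum|Q_{ij}|^2(p_i+p_j)$ and $(T,T)_0$ are finite. The uniform bounds of step 2 permit dominated convergence on the right as $\epsilon'\to0$, and step 1 gives convergence on the left. Therefore

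$$h'(\theta)=\operatorname{Re}\int\operatorname{Tr}\big[(D_B,T_0(a_E))_t-(D_E,T_0(a_B))_t\big]dt .$$

Substitute (8). Its first term contributes nothing, because $\ell_B$ and $\ell_E$ are orthogonal to the quadratures of $JJ'$. The contributions of its second term cancel in real part, because $U-it\Omega$ is Hermitian. By (7), the third term gives

$$h'(\theta)=\alpha_B\alpha_E\int\operatorname{Tr}\big[(\Gamma_B-\Gamma_E)(U_\theta-U)\big]dt .$$

Integrating over $\theta$ proves (5). ∎

## VI. Proof of Theorems 1 and 2

### A. Coding Results (Previous Work)

We use two standard facts. Both can be proved with typical projectors, so they hold for infinite-dimensional outputs of finite entropy.

**(P1) Packing and covering** [18]. Let $\{p(x),\sigma_S^x\}$ be a finite ensemble with average $\sigma$, and draw $e^{nr}$ codewords i.i.d. from $p$. If $r<I(X;S)$, the expected average decoding error tends to zero. If $r>I(X;S)$, the expected trace distance between the average codeword state and $\sigma^{\otimes n}$ tends to zero.

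**(P2) Position-based coding and convex splitting** [7], [19]. Let $\rho_{AG}$ have finite-dimensional marginal supports. Prepare $e^{\ell r}$ copies of $\rho_{AG}^{\otimes\ell}$, and transmit the $A$ part of one copy. If $r<I(G;B)$, its index can be decoded from $B^\ell$ and all the $G$ parts, with vanishing maximal error. If $r>I(G;E)$ and the index is uniform, the joint state of $E^\ell$ and all the $G$ parts approaches the product of its two marginals in trace norm.

### B. Achievability

Quantize the displacement $X$ in the ensemble of Section IV-A, and truncate $A$ and $G$. By (C), it suffices to treat a finite ensemble $\{p(x),\rho_{AG}^x\}$ on finite-dimensional spaces, with mean photon number below $N_S$.

*Codebook.* Draw codewords $x^n(m,l)$ i.i.d. from $p$. The pair $(m,l)$ has rate just below $I(X;B)$, and $l$ has rate just above $I(X;E)$. If these two informations are equal, omit $m$ and give $l$ a rate just below their common value, or rate zero if that value is zero.

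*Resource.* For each $x$, Alice and Bob share a separate pool of copies of $(\rho^x_{AG})^{\otimes\ell_x}$, where $\ell_x=\lfloor(1-\delta)np(x)\rfloor$ and $\delta>0$ is small. Alice keeps the purifications. The pool has rate just below $I(G;B)_{\rho^x}$.

*Encoder and decoder.* Alice chooses $l$ uniformly. At the first $\ell_x$ positions where the codeword equals $x$, she sends one copy from pool $x$. At all other positions, she prepares $\rho_A^{x_i}$ locally. If the codeword has too few such positions, an event of vanishing probability, she prepares every position locally.

Whichever copies are chosen, the state of $A^n$ is $\bigotimes_i\rho_A^{x_i}$. By (P1), Bob decodes $(m,l)$ from $B^n$ alone. If he has the resource, the gentle measurement lemma and (P2) let him decode the pool indices as well.

*Interception.* Split each pool index into a part of $m'$ and a uniform index of rate just above $I(G;E)_{\rho^x}$. Omit any pool for which this leaves no positive rate. By (P2), Eve's state given $(m,l,m')$ is close to the product of $\bigotimes_i\rho_E^{x_i}$ and the fixed state of $G_B$. By (P1), averaging over $l$ removes the dependence on $m$. This achieves

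$$R=I(X;B)-I(X;E),\qquad R'=I(G;B|X)-I(G;E|X).$$

*Loss.* The pool indices do not affect $E^n$, so they can carry excess information in full. Alice also sets $l$ equal to a further part of $m'$ plus a one-time pad, which she obtains by measuring an additional maximally entangled state. Then $l$ is uniform for every $m'$, and (P1) gives secrecy. This achieves the same $R$, with $R+R'=I(XG;B)$.

In both models, these estimates are uniform in $m'$ and hold on average over $m$ and the codebook. By the law of large numbers, the photon constraint fails for a vanishing fraction of the messages $m$. Fixing a codebook and expurgating $m$ gives the maximal criteria. Remark 1 then gives the full regions.

### C. Converse

Under interception, put $(F^\circ,\phi^\circ)=(F,\phi)$. Under loss, put $F^\circ=F_B$ and $\phi^\circ(A|S)=H(B|S)$. The latter is the case $k_E=0$ of our definitions, so Lemma 1 applies to it.

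Take uniform messages $M,M'$, and let $S=MM'G_B$. The resource $G_B$ is independent of the messages. Fano's inequality and continuity of the conditional entropy of the messages give

$$n(R-\epsilon_n)\le I(M;B^n)-I(M;E^n)=\phi(A^n)-\phi(A^n|M),$$

$$n(R+R'-\epsilon_n)\le\phi^\circ(A^n|G_B)-\phi^\circ(A^n|S)\le\phi^\circ(A^n)-\phi^\circ(A^n|S),$$

where $\epsilon_n\to0$. The last step uses degradedness.

For $\mu\ge0$, let $(V_0,V)\in\mathcal V$ maximize

$$\Psi_\mu=\mu F(V_0^\flat)+F^\circ(V_0^\flat)-\mu F(V^\flat)-F^\circ(V^\sharp),$$

and call the maximum $\Psi_\mu^*$. We claim that

$$\mu\phi(A^n)+\phi^\circ(A^n)-\mu\phi(A^n|M)-\phi^\circ(A^n|S)\le n\Psi_\mu^*. \tag{9}$$

This gives $\mu R+(R+R')\le\Psi_\mu^*$ for all $\mu\ge0$. Both theorems then follow by the separation theorem in the coordinates $(R,R+R')$.

*1) Reductions.* Fix $n$. By (C), we may assume that the state is regular.

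We may also assume that the noise is nondegenerate. To see this, add weak classical Gaussian noise to Bob's output. Then form Eve's channel by applying the degrading map and adding weak noise again. Both hypotheses are preserved. The outputs change by $o(1)$ in trace norm, uniformly over inputs of bounded energy, so both sides of (9) converge by (C).

Degradedness gives $K_E=K_BL$ and $\Sigma_E\succeq L^T\Sigma_BL$ for some real $L$. Hence $\Gamma_B\succeq\Gamma_E$. It follows that $F$ and $F^\circ$ are monotone, and that their derivatives are positive functionals.

*2) Four rotations.* Apply Lemma 1, for $n$ channel uses, to each of the four terms of (9). Take $\gamma$ to be the $n$-th tensor power of the following state:

- for the first two terms, the Gaussian state of covariance $V_0$;
- for the third, the Gaussian state of covariance $V$;
- for the fourth, a Gaussian purification of that state. Only its mixed Williamson modes are purified, so $\gamma_J$ is faithful.

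The gradients are block diagonal with identical blocks. Hence only the average $\bar U_\theta$ of the $n$ diagonal blocks of $U_\theta$ enters (5).

Let $\bar V$ be the second-moment matrix of the input, averaged over the $n$ positions. Put $V_0'=c\bar V+(1-c)V_0$. For the first two terms, (E1) gives $\bar U_\theta\preceq(V_0')^\flat$.

*3) The conditional terms.* In the last two rotations, the joint state of $a_B,a_E,a_P$ and $M$ is the same. Both channels are entanglement breaking. Let $w$ consist of $M$ and the outcomes of their measurements on $a_B$ and $a_E$. Given $w$, the channel outputs are in product with all other systems.

Let $V'$ be the covariance of the probe given $w$, averaged over $w$ and over the positions. Apply (E3) for each $w$. Concavity of the error matrix and convexity of $V\mapsto V^\sharp$ give

$$\bar U_\theta\succeq(V')^\flat\ \text{ for the third term},\qquad\bar U_\theta\succeq(V')^\sharp\ \text{ for the fourth}.$$

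Moreover, $V'\preceq c\bar V+(1-c)V\preceq V_0'$. Thus $(V_0',V')\in\mathcal V$.

*4) The first-order condition.* Combine the four identities and divide by $n$. By step 1, the resulting integrand is at most $\sin2\theta$ times

$$(\mu DF+DF^\circ)(V_0^\flat)[V_0'-V_0]-\mu\,DF(V^\flat)[V'-V]-DF^\circ(V^\sharp)\big[(V')^\sharp-V^\sharp\big]. \tag{10}$$

Move along the segment from $(V_0,V)$ to $(V_0',V')$, with parameter $s\in[0,1]$. In $\Psi_\mu$, replace the last argument by $(1-s)V^\sharp+s(V')^\sharp$. By convexity and monotonicity, this cannot increase the value. The resulting function of $s$ is thus at most $\Psi_\mu^*$, with equality at $s=0$. Its derivative there is (10), which is therefore nonpositive.

Letting $c\to0$ proves (9). ∎

### D. Proof of Corollary 1

Under (2), the noise is nondegenerate; if $\eta_E=0$, we discard Eve's mode. The converse used the pair $(V_0,V)$ only through the nonpositivity of (10).

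If $V_0$ and $V$ are multiples of $\mathbb 1$, the gradients are invariant under phase rotations. Averaging $(V_0',V')$ over these rotations cannot decrease (10), by convexity of $V\mapsto V^\sharp$. So it suffices to maximize over multiples of $\mathbb 1$. By monotonicity, we may take $V_0=(N_S+\frac12)\mathbb 1$ and $V=(\beta+\frac12)\mathbb 1$. The Gaussian entropy formulas [16] give the stated bounds.

It remains to remove the convex hull. The function $F(V^\flat)$ has a strictly positive derivative in $\beta$, while $F^\circ(V^\sharp)$ is nonincreasing. So each $\beta\in(0,N_S)$ is a stationary point of $\Psi_\mu$ for some $\mu\ge0$. Since $V^\sharp$ lies above its tangent, (10) is nonpositive there. Every interior point of the boundary curve thus has a supporting line, and the union is convex. ∎

## VII. Proof of Theorem 3

### A. A Single-Letter Formula

Write

$$\Phi(\rho_{AGX})=I(X;B|G)-I(X;E|G)=\phi(A|G)-\phi(A|GX).$$

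**Lemma 2.** For a Gaussian wiretap channel, $C_{\rm SI}=\sup\Phi(\rho_{AGX})$, over all states that obey the photon constraint. The same formula holds for every finite-dimensional wiretap channel, without a constraint.

This expression and its additivity appear in Smith, Smolin and Winter [20]. When Eve holds the whole environment, it is twice their formula for the quantum capacity with symmetric side channels. Brandão and Oppenheim [21] obtained an analogous rate for a shared state and an insecure quantum channel. The encoder below is of the Gel'fand–Pinsker type used in [22].

*Proof.* For the converse, let $X=MM'$. Fano's inequality and (1) bound $n(R+R'-\epsilon_n)$ by

$$I(X;B^n|G_B)-I(X;E^n|G_B)=\sum_i\big[I(X;B_i|G_i)-I(X;E_i|G_i)\big],$$

where $G_i=G_BB_1\cdots B_{i-1}E_{i+1}\cdots E_n$. The equality holds because the sum telescopes. Appending a uniform index $i$ to $G_i$ gives the bound.

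For achievability, (C) lets us assume finite dimensions and a photon number strictly below $N_S$. We may also assume that $X$ is classical. Indeed, apply a uniformly random Weyl operator to $X$, append the result to $G$, and take the label of the operator as the new $X$. This preserves $\Phi$.

Use (P1) with outputs $BG$ and $EG$, and expurgate. At any rate below $I(X;BG)-I(X;EG)=\Phi$, we obtain states $\rho^{m'}_{A^nG^n}$, each a uniform mixture of codeword states. They can be decoded from $B^nG^n$, and they meet the photon constraint with a fixed margin per use. Their marginals on $E^nG^n$ are uniformly close to $\rho_{EG}^{\otimes n}$.

In particular, their marginals on $G^n$ are close to $\rho_G^{\otimes n}$. Let the resource be a purification of $\rho_G^{\otimes n}$. By Uhlmann's theorem, Alice can prepare $\rho^{m'}$ up to vanishing trace distance by acting on her share. Her output stays within the photon cutoff, so the photon number per use changes by $o(1)$. This achieves $(0,\Phi)$. ∎

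### B. Gaussian Realization

A *pencil* is a function $P+it\Theta$, with $P$ real symmetric and $\Theta$ real antisymmetric.

**Lemma 3.** Let $P_1,P_2$ be pencils that are positive definite on $\mathcal I$. Let $C_1,C_2$ be real matrices with

$$C_1P_1^{-1}C_1^T\preceq C_2P_2^{-1}C_2^T .$$

Then there is a constant real matrix $L$ with $C_2L=C_1$ and $L^TP_2L\preceq P_1$.

*Proof.* Fix $t$ and a complex vector $y$. For every $\xi$, the hypothesis gives

$$|\xi^\dagger C_1y|^2\le(y^\dagger P_1y)\,\|P_2^{-1/2}C_2^T\xi\|^2 .$$

Hence there is a vector $y'$ with

$$C_2y'=C_1y,\qquad y'^\dagger P_2(t)y'\le y^\dagger P_1(t)y. \tag{11}$$

Consider the Hermitian pairs $(W_+,W_-)$ such that $W_\pm\succeq\Lambda^\dagger P_2(\pm\frac12)\Lambda-P_1(\pm\frac12)$ for some complex $\Lambda$ with $C_2\Lambda=C_1$. This set is nonempty and convex. It is closed because $P_2(0)\succ0$.

Suppose that it does not contain $(0,0)$. Separation gives $Q_\pm\succeq0$ with $\sum_\pm\operatorname{Tr}Q_\pm W_\pm\ge1$ on the set. The traces of $W_\pm$ are bounded below, so we may perturb to $Q_\pm\succ0$ and keep the sum positive.

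Simultaneous diagonalization by congruence gives a basis $y_l$ and points $t_l\in\mathcal I$ with $Q_\pm=\sum_l(\frac12\pm t_l)y_ly_l^\dagger$. Define $\Lambda y_l=y_l'$, using (11) at $t_l$. For this $\Lambda$, the sum equals

$$\sum_l\big[y_l'^\dagger P_2(t_l)y_l'-y_l^\dagger P_1(t_l)y_l\big]\le0,$$

which is a contradiction.

So some $\Lambda$ works at both endpoints, and hence for all $t$. Its complex conjugate works too. By convexity, so does $L=\operatorname{Re}\Lambda$. ∎

**Lemma 4.** Every pair in $\mathcal P$ is a pointwise limit of pairs $(U_{A|G},U_{A|GX})$ of faithful centered Gaussian states that obey the photon constraint. The values of $F$ converge along this sequence.

*Proof.* We first reduce to finite sums. For $0<s<1$, replace both $M_j(t)$ by $sM_j(st)$, which is at most $M_j(t)$. This preserves the constraints and gives $|\lambda_l|\le s$.

Symmetrize each sum under $(A_l,\lambda_l)\mapsto(\overline{A_l},-\lambda_l)$, and round the $\lambda_l$ to a fine symmetric grid. Each function changes by a factor between $1-\epsilon$ and $1+\epsilon$ in the matrix order. Multiplying the first by $(1-\epsilon)/(1+\epsilon)^2$ and the second by $1/(1+\epsilon)$ restores the constraints.

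A conjugate pair of rank-one terms equals $C(\mathbb 1+2i\lambda t\Omega)^{-1}C^T$, for a real matrix $C$ with two columns. Thus $M_j=C_jP_j^{-1}C_j^T$, with positive definite pencils $P_j$ of even size. Take $L$ from Lemma 3, and consider

$$\begin{pmatrix}V^\flat&C_1&C_2\\ C_1^T&P_1&L^TP_2\\ C_2^T&P_2L&P_2\end{pmatrix}.$$

The Schur complement of the last block is $U_2\oplus(P_1-L^TP_2L)$, so this pencil is positive semidefinite. Regard it as the Gram matrix of variables $(a,h_1,h_2)$. The linear estimation error of $a$ is $U_1$ given $h_1$, and $U_2$ given $(h_1,h_2)$.

Mix this pencil, with a small weight, with the pencil of a faithful product thermal state having $N_S$ photons in $A$. The result is positive definite on $[-\frac12,\frac12]$. For all but finitely many weights, the commutator matrices of $h_1$ and of $(h_1,h_2)$ are nonsingular. These variables commute with $a$. So a real linear change of variables makes them the quadratures of systems $G$ and $GX$ in a faithful Gaussian state. The estimation errors converge as the weight tends to zero.

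Finally, for a Gaussian state, $\Sigma_j(U)$ is the error matrix of output $j$ given the side system. By (E1) and (E3), it lies between $C^{-1}(\frac14-t^2)\mathbb 1$ and $C\mathbb 1$, where $C$ depends only on the channel and $N_S$. Dominated convergence therefore applies to $F$. ∎

### C. Gaussian Optimality

Write $\Psi(U_1,U_2)=F(U_1)-F(U_2)$ and $\Psi^*=\sup_{\mathcal P}\Psi$. By (E1), (E2) and Lemma 4, $\Psi^*$ is the supremum of $\Phi$ over Gaussian states. By Lemma 2, it remains to prove that $\Phi(\rho)\le\Psi^*$ for every $\rho$ obeying the photon constraint.

We may assume that $\rho$ is regular. Adding weak classical noise to both outputs changes $\Phi$ by $o(1)$, uniformly over the allowed states, by (C). So we may also assume that the noise is nondegenerate.

Fix $c\in(0,1)$. By Lemma 4, choose a faithful Gaussian state $\gamma_{A\tilde G\tilde X}$ whose pair $\mathbf U$ satisfies $\Psi(\mathbf U)\ge\Psi^*-c^4$. For $\mathbf U'\in\mathcal P$, the point $\mathbf U+c^2(\mathbf U'-\mathbf U)$ lies in $\mathcal P$. The second derivative of $\Psi$ is bounded on $\mathcal P$, so Taylor's formula gives

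$$D\Psi(\mathbf U)[\mathbf U'-\mathbf U]\le Cc^2, \tag{12}$$

with $C$ independent of $c$ and $\mathbf U'$.

Apply Lemma 1 twice, with $(S,J)=(G,\tilde G)$ and with $(S,J)=(GX,\tilde G\tilde X)$. The two error matrices concern the same probe, and the second observed system contains the first. The probe obeys the photon constraint. By (E1), the two error matrices form a pair in $\mathcal P$.

Subtracting the two identities and using (12),

$$\phi(b|G\tilde G')-\phi(b|GX\tilde G'\tilde X')\le\Psi^*+Cc .$$

As $c\to0$, the left side tends to $\Phi(\rho)$, by the uniform statement in Lemma 1. ∎

### D. Proof of Corollary 2

If Eve can simulate Bob, then $C_{\rm SI}=0$ by Lemma 2 and data processing.

For the other direction, let $V$ be the covariance of a faithful thermal state with $N_S$ photons. Evaluate $\Gamma_B$ and $\Gamma_E$ at $V^\flat$. They are bounded, since $\Gamma_j\preceq(V^\flat)^{-1}$.

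Suppose first that $\Gamma_B\preceq\Gamma_E$ on $\mathcal I$. Lemma 3, applied to the pencils $\Sigma_B$ and $\Sigma_E$, gives $K_EL=K_B$ and $L^T\Sigma_EL\preceq\Sigma_B$. Thus $L^TZ_EL\preceq Z_B$. This says that gain $L$ and noise $Y_B-L^TY_EL$ define a Gaussian channel, which turns Eve's channel into Bob's.

Otherwise, there is a vector $x$ for which $f(t)=x^\dagger(\Gamma_B-\Gamma_E)x$ is positive on some interval. The real span of the functions $(1+2\lambda t)^{-1}$, $|\lambda|<1$, is dense in $C[-\frac12,\frac12]$, because its closure contains all monomials. It therefore contains a function $p>0$ with $\int pf\,dt>0$. Write

$$p(t)\,xx^\dagger+p(-t)\,\bar xx^T=M_2(t)-M_1(t),$$

with bounded $M_1,M_2\in\mathcal M$. For small $s>0$, the pair $(V^\flat-sM_1,V^\flat-sM_2)$ lies in $\mathcal P$. Its value is $s\int pf\,dt+O(s^2)>0$. ∎

## VIII. Summary and Discussion

For degraded Gaussian wiretap channels with an entanglement-breaking main channel, we determined the capacity regions under interception and under loss. The same family of displaced Gaussian entangled states is optimal in both models. For a given state in this family, interception leaves the guaranteed rate unchanged and lowers the total rate by $I(XG;E)$.

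For every Gaussian wiretap channel, we determined the largest total rate under interception. It is positive unless Eve can simulate Bob. The formula is a supremum over matrix functions of one real variable, and we do not claim that finitely many auxiliary modes attain it. In finite dimensions, the symmetric-side-channel supremum can fail to be attained [23].

The full regions of general Gaussian channels remain open. Lemma 1 needs neither entanglement breaking nor degradedness. Entanglement breaking enters only in step 3 of Section VI-C, where it makes the information about the probe classical, so that a receiver without assistance could use it. Replacing that step is the obstacle to extending Theorems 1 and 2 to weaker thermal noise.
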